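# Losses with Constant-Dimensional Surrogates Can Have the Largest Possible Embedding Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard way to design a convex surrogate for a discrete loss on $n$ outcomes is to embed its reports in $\mathbb{R}^d$, and $d=n-1$ always suffices. Finocchiaro, Frongillo, and Waggoner conjectured that the least such $d$ equals the least dimension of any calibrated convex surrogate, and proved this when the latter is one. We construct, for every $n$, a loss with a calibrated polyhedral surrogate on $\mathbb{R}^{13}$ whose embedding dimension is exactly $n-1$. Moreover, two losses with identical level sets can have embedding dimensions at most $13$ and exactly $n-1$. These constructions use at least exponentially many reports. With polynomially many reports, we construct a loss with a calibrated convex surrogate on $\mathbb{R}^2$ and embedding dimension at least $2\lfloor n/3\rfloor$.

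**Keywords:** Calibrated surrogates, polyhedral losses, embedding dimension

## 1. Introduction

Many prediction tasks are specified by a *discrete* loss, which scores each of finitely many reports against each of $n$ outcomes. Algorithms usually minimize a convex *surrogate* on $\mathbb{R}^d$ instead, and then link the result to a report. This procedure is consistent when the surrogate is *calibrated* (Tewari and Bartlett, 2007). Since $d$ is the number of real-valued functions to be learned, one would like it to be small.

An *embedding* is a particularly transparent surrogate. It places the reports at points of $\mathbb{R}^d$, reproduces their losses there, and makes each point optimal exactly when its report is. Finocchiaro et al. (2020) call the least dimension of an embedding the *embedding dimension*. It lies between $n-1$ and the *convex calibration dimension*, which is the least dimension of any calibrated convex surrogate. They prove that a calibrated convex surrogate on the real line always yields an embedding in the real line. Their Conjecture 23 asserts the same in every dimension.

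One may therefore ask how much a low-dimensional surrogate says about embeddings. We show that from dimension $13$ onward, in the worst case, it gives no improvement on the bound $n-1$.

We begin in the plane, where the conjecture already fails by a linear margin. There is a loss with polynomially many reports, convex calibration dimension $2$, and embedding dimension at least $2\lfloor n/3\rfloor$ (§ 3). Our main result is a much larger loss with a calibrated *polyhedral* surrogate on $\mathbb{R}^{13}$ and embedding dimension exactly $n-1$ (§ 4).

Two consequences follow (§ 5). First, losses with identical level sets can have embedding dimensions at most $13$ and exactly $n-1$. Second, whenever $13\le c\le d\le n-1$, some loss has convex calibration dimension $c$ and embedding dimension $d$. We close with open questions (§ 6).

### 1.1. Related work

Ramaswamy and Agarwal (2016) introduce convex calibration dimension. They bound it above by the affine dimension of the loss vectors, and our Lemma 13 is a local version of that bound. Their feasible subspace lower bound was extended by Finocchiaro et al. (2021) and recently applied to the F1 and Jaccard losses by Zhang (2026a,b). These lower bounds hold for all calibrated convex surrogates, so they cannot separate the two dimensions.

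The closest work is Finocchiaro et al. (2020). They split embeddability into an optimality condition and a monotonicity condition, and reduce the first to a quadratic feasibility program on each level set. They ask whether monotonicity gives stronger lower bounds. Corollary 14 shows that it can raise the bound from at most $13$ to $n-1$. Finocchiaro et al. (2024) still list equality of the two dimensions as open, and we know of no published separation.

Our proofs borrow several standard ideas. We use the Borsuk–Ulam theorem (see Matoušek, 2003), and we count sign patterns as in the sign-rank bounds of Alon et al. (1985). Lemma 10 replaces an unsatisfiable system by a sparse one, in the spirit of the sparse incomparability lemma (see Feder and Vardi, 1998). Projecting a high-dimensional grid to a planar point–line configuration is also a known device (e.g., Pach et al., 2007).

## 2. Setting

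Let $\mathcal{Y}=[n]$, with probability simplex $\Delta_{\mathcal Y}$, standard basis vectors $\mathbf e_y$, and all-ones vector $\mathbf 1$. A discrete loss is a map $\ell:\mathcal R\to\mathbb{R}^{\mathcal Y}$ with $\mathcal R$ finite. We allow negative values, since adding a constant changes nothing below.

The *Bayes risk* is $\underline\ell(p)=\min_r\langle p,\ell(r)\rangle$. The loss *elicits* the property $\gamma(p)=\arg\min_r\langle p,\ell(r)\rangle$, whose *level sets* are $\gamma_r=\{p:r\in\gamma(p)\}$. A surrogate $L:\mathbb{R}^d\to\mathbb{R}^{\mathcal Y}$ is assumed to be bounded below. It is *polyhedral* if each coordinate is a maximum of finitely many affine functions.

Our constructions may list redundant reports. To *trim* a loss, delete duplicate loss vectors and then all reports that are never uniquely optimal. Each deleted level set lies in a retained one. Trimming therefore changes neither the Bayes risk nor which surrogates are calibrated. Embeddings always refer to the trimmed loss.

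**Definition 1 (Embedding dimension)** *A surrogate $L$ embeds $\ell$ if there is an injection $\varphi:\mathcal R\to\mathbb{R}^d$ such that $L(\varphi(r))=\ell(r)$, and $\varphi(r)$ minimizes $\langle p,L(\cdot)\rangle$ exactly when $r\in\gamma(p)$. We write $\operatorname{edim}(\ell)$ for the least dimension of a polyhedral surrogate embedding $\ell$.*

**Definition 2 (Convex calibration dimension)** *A surrogate $L$ is calibrated for $\ell$ if some link $\psi:\mathbb{R}^d\to\mathcal R$ satisfies, for every $p\in\Delta_{\mathcal Y}$,*
$$\inf_{u:\,\psi(u)\notin\gamma(p)}\langle p,L(u)\rangle>\inf_u\,\langle p,L(u)\rangle .$$
*We write $\operatorname{ccdim}(\ell)$ for the least dimension of a calibrated convex surrogate.*

We use the following known results.

**Theorem 3** *Let $\ell$ be a discrete loss on $n$ outcomes.*

1. *A polyhedral surrogate embeds $\ell$ if and only if it has the same Bayes risk. In that case it is calibrated for $\ell$ (Finocchiaro et al., 2024).*
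2. *We have $\operatorname{edim}(\ell)\le n-1$. If $\operatorname{ccdim}(\ell)\le1$, then $\operatorname{edim}(\ell)\le 1$ (Finocchiaro et al., 2020).*
3. *The 0-1 loss has convex calibration dimension $n-1$ (Ramaswamy and Agarwal, 2016).*

For two losses on the same outcomes, write $(\ell\oplus\ell')(r,r')=\ell(r)+\ell'(r')$. A pair is optimal exactly when both of its entries are. Hence a surrogate calibrated for $\ell\oplus\ell'$ is calibrated for $\ell$. Adding surrogates on separate coordinates also gives $\operatorname{ccdim}(\ell\oplus\ell')\le\operatorname{ccdim}(\ell)+\operatorname{ccdim}(\ell')$.

Both of our lower bounds start from one observation. On reports that are nearly optimal for $p$, the weighted loss of each outcome is nearly an affine function of the embedding.

**Lemma 4** *Suppose $\operatorname{edim}(\ell')\le D$ and $|\underline{\ell'}-\underline\ell|\le\varepsilon$ on $\Delta_{\mathcal Y}$. Then there are points $u_r\in\mathbb{R}^D$, one for every report of $\ell$ (redundant or not), and affine functions $A_{p,y}$ on $\mathbb{R}^D$, such that for all $p,y,r$,*
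$$0\le p_y\big(\ell(r)_y+\varepsilon\big)-A_{p,y}(u_r)\le\langle p,\ell(r)\rangle-\underline\ell(p)+2\varepsilon. \tag{1}$$

**Proof** Let $L$ embed $\ell'$ in $\mathbb{R}^D$. We have $\langle p,\ell(r)+\varepsilon\mathbf 1\rangle\ge\underline{\ell'}(p)$ for all $p$. By separation, $\ell(r)+\varepsilon\mathbf 1$ is coordinatewise at least some convex combination of the trimmed loss vectors of $\ell'$. Let $u_r$ be the same combination of their embedding points. Convexity gives $L(u_r)\le\ell(r)+\varepsilon\mathbf 1$.

Given $p$, take a minimizer $u^*$ of $\langle p,L(\cdot)\rangle$ and subgradients $g_y\in\partial L(u^*)_y$ with $\sum_yp_yg_y=0$. Put
$$A_{p,y}(u)=p_y\big(L(u^*)_y+\langle g_y,u-u^*\rangle\big).$$
The middle term of (1) is nonnegative for every $y$. Its sum over $y$ is $\langle p,\ell(r)\rangle+\varepsilon-\underline{\ell'}(p)$, which gives the upper bound. ■

## 3. Two-dimensional surrogates

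The one-dimensional equivalence in Theorem 3 does not extend to the plane, even approximately.

**Theorem 5** *For every $n\ge3$, there is a loss $\ell$ with $n$ outcomes and $n^{O(1)}$ reports such that $\operatorname{ccdim}(\ell)=2$ and $\operatorname{edim}(\ell)\ge2\lfloor n/3\rfloor$.*

The proof is in Appendix A. For intuition, start with a planar embedding and divide the outcomes into $k=\lfloor n/3\rfloor$ triples. Each triple has its own family of thin parallel tubes, and each tube is the optimal set of a distribution on that triple. Many points lie in one tube of every family.

At each such point we can perturb $2k$ loss values freely without breaking these ties. By Lemma 4, an embedding must record all of them. A calibrated surrogate needs only the correct directional derivatives along the boundaries of its link, and these can be arranged in the plane.

## 4. Higher dimensions

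Our main result reaches the upper bound $n-1$ exactly.

**Theorem 6** *For every $n\ge6$, there are discrete losses $\ell$ and $M$ on $n$ outcomes, and $\varepsilon>0$, such that:*

1. *Every discrete loss whose Bayes risk is within $\varepsilon$ of $\underline\ell$ has embedding dimension $n-1$.*
2. *For all sufficiently large $\Lambda$, we have $\operatorname{edim}(\ell\oplus\Lambda M)\le13$.*

*In particular, $\operatorname{edim}(\ell)=n-1$, and $\ell$ has a calibrated polyhedral surrogate on $\mathbb{R}^{13}$.*

For $n\le5$, the 0-1 loss already satisfies the last sentence.

We first find sign constraints that cannot be met in $\mathbb{R}^{n-2}$ (§ 4.1), and spread them over a grid without making them satisfiable (§ 4.2). We then build a loss whose embeddings must meet them (§ 4.3). Finally, we show that five probabilities narrow the possible optimal reports to a set of bounded rank, which yields the surrogate (§ 4.4).

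### 4.1. Setup: tests and sign patterns

Let $H=[5]$, let $q$ be the uniform distribution on $H$, and set
$$\eta=\frac1{10n},\qquad \mathbb S=\Big\{b\in\mathbb{R}^n:\sum_yb_y=0,\ \|b\|_\infty=1\Big\}.$$

**Definition 7 (Test)** *A test is a pair $(w,y)$ with $y\in\mathcal Y$ and $w=\theta q+(1-\theta)\mu$, where $0<\theta\le1$ and $\mu$ is a distribution on at most two outcomes outside $H$. It detects $b\in\mathbb S$ if*
$$|\langle w,b\rangle|<\eta/2\qquad\text{and}\qquad w_y|b_y|>5\eta.$$

**Lemma 8** *There are finitely many tests such that every $b\in\mathbb S$ is detected by one of them.*

**Proof** Detection is an open condition in $b$. By compactness, it suffices to detect each $b$ separately.

Partition $\mathcal Y$ into groups, namely $H$ and the remaining singletons. Let $\bar b_G$ be the average of $b$ on a group $G$. Choose $y$ with $|b_y|=1$, and let $G$ be its group. If $\bar b_G=0$, let $w$ be uniform on $G$.

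Otherwise, since $b$ sums to zero, some other group $G'$ has an average of the opposite sign with $|\bar b_{G'}|\ge|G|\,|\bar b_G|/(n-|G|)$. Let $w$ be the mixture of the uniform distributions on $G$ and $G'$ that is orthogonal to $b$. It gives $G$ mass at least $|G|/n$.

In both cases $\langle w,b\rangle=0$ and $w_y\ge1/n=10\eta$. Mixing in a small amount of $q$ gives a test that detects $b$. ■

Fix such tests $(w_t,y_t)$ for $t\in[T]$, with $w_t=\theta_tq+(1-\theta_t)\mu_t$. The *pattern* of $b$ is the vector $\sigma\in\{-1,0,1\}^T$ with $\sigma_t=\operatorname{sgn}(b_{y_t})$ if test $t$ detects $b$, and $\sigma_t=0$ otherwise. Let $\Sigma$ be the set of patterns that occur. All of them are nonzero.

Vectors $X_t\in\mathbb{R}^{n-2}$ *realize* $\sigma$ if some $v$ satisfies $\sigma_t\langle X_t,v\rangle>0$ for all $t\in\operatorname{supp}\sigma$. Only the vectors indexed by $\operatorname{supp}\sigma$ matter here.

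**Lemma 9** *No vectors $X_1,\dots,X_T\in\mathbb{R}^{n-2}$ realize every pattern in $\Sigma$.*

**Proof** The function
$$\omega_t(b)=\big(\eta/2-|\langle w_t,b\rangle|\big)_+\,\big((w_t)_{y_t}|b_{y_t}|-5\eta\big)_+$$
is continuous, even, and positive exactly when test $t$ detects $b$. Thus $b\mapsto\sum_t\omega_t(b)\,b_{y_t}X_t$ is a continuous odd map from the $(n-2)$-sphere $\mathbb S$ to $\mathbb{R}^{n-2}$. By the Borsuk–Ulam theorem, it vanishes at some $b$.

Let $\sigma$ be the pattern of this $b$. A positive combination of the vectors $\sigma_tX_t$, for $t\in\operatorname{supp}\sigma$, is zero. Hence $\sigma$ is not realized. ■

### 4.2. Spreading the patterns over a grid

We would like to enforce the pattern of $b$ using two reports whose losses differ by roughly $b$. However, the same report cannot remain optimal for all tests, since moving by $b$ improves the expected loss under some of them. We therefore use many copies of each test, and let each pattern meet only the tests in its support.

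Call the points of $[m]^T$ *sites*. A *line in direction $t$* is a set of $m$ sites that agree in all coordinates except $t$. A *labeled grid* declares some lines *open* and gives some sites $z$ a label $\sigma^z\in\Sigma$. We require that the directions of the open lines through a labeled site $z$ are exactly $\operatorname{supp}\sigma^z$.

**Lemma 10** *There is a labeled grid with the following property. For every assignment of vectors in $\mathbb{R}^{n-2}$ to the open lines, some labeled site has a label that is not realized by the vectors on its lines.*

We use the following form of the bound of Warren (1968); see Alon (1995, Proposition 5.5). If $P\ge V$, then $P$ real polynomials of degree at most $D$ in $V$ variables take at most $(8eDP/V)^V$ sign vectors in $\{-1,0,1\}^P$.

**Proof** We let $m\to\infty$ with $n$, $T$ and $\Sigma$ fixed. Open each line independently with probability $1/2$. Independently, draw a uniform pattern at each site. Keep it as a label if its support is the set of open directions there.

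Call a site *full* if all $T$ of its lines are open. The expected fraction of full sites is $2^{-T}$. This fraction is therefore at least $2^{-T-1}$ with probability at least $2^{-T-1}$. Put $\alpha=2^{-T-2}/|\Sigma|$.

Fix $\sigma\in\Sigma$, with support $F$ of size $f\ge1$. Fix also a *slice*, obtained by specifying all coordinates outside $F$. It contains $m^f$ sites and $fm^{f-1}$ lines. An assignment of vectors to all these lines, open or not, determines a *failure set*, consisting of the sites of the slice at which $\sigma$ is not realized.

We first count the possible failure sets. By Gordan's theorem, failure at a site means that a nontrivial nonnegative combination of its vectors $\sigma_tX_t$ vanishes. Such a combination of minimal support is supported on a minimal linearly dependent set. By Cramer's rule, failure is thus determined by the signs of the minors of the $f\times(n-2)$ matrix of these vectors. Over the slice, these are $O(m^f)$ polynomials of degree at most $n-2$ in $(n-2)fm^{f-1}$ variables. Hence there are $\exp(O(m^{f-1}\log m))$ possible failure sets. Their collection does not depend on our random choices.

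Now condition on which lines in the directions $F$ are open. Call a site *eligible* if all of its lines in those directions are open. Distinct sites of the slice lie on distinct lines in every direction outside $F$. The eligible sites therefore receive the label $\sigma$ independently, each with probability at least $2^{-T}/|\Sigma|\ge\alpha$. So the probability that some failure set contains at least $\alpha m^f$ eligible sites, but no site labeled $\sigma$, is at most
$$\exp\big(O(m^{f-1}\log m)-\alpha^2m^f\big).$$
The sum of these bounds over the at most $|\Sigma|m^T$ choices of pattern and slice tends to zero. For large $m$, we can thus fix a grid for which none of these events occurs and at least $2^{-T-1}m^T$ sites are full.

Suppose an assignment realizes every label, and extend it arbitrarily to all lines. None of its failure sets for $\sigma$ contains a site labeled $\sigma$. Each therefore contains fewer than $\alpha m^f$ eligible sites. Full sites are always eligible, so fewer than $|\Sigma|\alpha m^T=2^{-T-2}m^T$ full sites fail for some pattern. At any remaining full site, the $T$ vectors realize every pattern, contradicting Lemma 9. ■

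### 4.3. Constructing the loss

Fix the grid of Lemma 10. The five outcomes in $H$ suffice to single out any one of its lines.

**Lemma 11** *There are vectors $h_z\in\mathbb{R}^H$ for the sites, and distributions $q_\lambda$ on $H$ for the lines, such that $\|q_\lambda-q\|_1\le\eta/4$ and $z\mapsto\langle q_\lambda,h_z\rangle$ is minimized exactly on $\lambda$.*

**Proof** Choose $d_1,\dots,d_T\in\mathbb{R}^2$ with algebraically independent coordinates. Map each site $z$ to $(x_1,x_2)=\sum_tz_td_t$.

If $\lambda$ passes through $z$ in direction $t$, its image lies on a straight line $x_2=ax_1+c$. A site $z'$ maps to this straight line exactly when $\sum_s(z'_s-z_s)\det(d_s,d_t)=0$. By algebraic independence, this means $z'\in\lambda$.

Let $\nu_z=(x_1,x_2,x_1^2,x_1x_2)$. For some $c_\lambda\in\mathbb{R}^4$,
$$(x_2-ax_1-c)^2=x_2^2+\langle c_\lambda,\nu_z\rangle+c^2.$$
Take a simplex in $\mathbb{R}^4$ with centroid $0$ and vertices $s_1,\dots,s_5$. If it is large enough, the barycentric coordinates $q_\lambda$ of every $c_\lambda$ are within $\eta/4$ of $q$. Set $(h_z)_j=x_2^2+\langle s_j,\nu_z\rangle$. ■

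Extend each $h_z$ by zeros to $\mathbb{R}^n$. For an open line $\lambda$ in direction $t$, define its *witness*
$$w^\lambda=\theta_tq_\lambda+(1-\theta_t)\mu_t.$$
Its support $S_\lambda$ consists of $H$ and at most two other outcomes.

For each labeled site $z$, choose $b^z\in\mathbb S$ with pattern $\sigma^z$, and put $\beta^z=b^z+\eta\mathbf 1$. Let $\lambda$ be an open line through $z$ in direction $t$. Test $t$ detects $b^z$, and $\|w^\lambda-w_t\|_1\le\eta/4$. Therefore
$$\eta/4<\langle w^\lambda,\beta^z\rangle<7\eta/4,\qquad w^\lambda_{y_t}\,|b^z_{y_t}|>4\eta. \tag{2}$$

For a sufficiently small $\delta>0$, the loss $\ell$ has the following reports.

| Report | Indexed by | Loss vector |
|---|---|---|
| base | a site $z$ | $h_z$ |
| spike | a labeled site $z$ | $h_z+\delta^3\beta^z$ |
| line guard | $z\ne z'$ on an open line $\lambda$, $y\in S_\lambda$, and a sign | $\frac12(h_z+h_{z'})\pm\delta^2(\mathbf e_y-w^\lambda_y\mathbf 1)$ |
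| plain guard | $z\neq z'$ on no common open line | $\frac12(h_z+h_{z'})-\delta\mathbf 1$ |

The bases and spikes force the lower bound. The guards keep different spikes from competing with one another.

**Proof of Theorem 6, part 1** We first check that the bases on an open line $\lambda$ are optimal for $w^\lambda$. They have equal expected loss. A report involving a site off $\lambda$ is worse when $\delta$ is small, by Lemma 11 and $\theta_t>0$. The remaining reports are the line guards of $\lambda$, which tie with the bases, and the spikes on $\lambda$, which are worse by (2).

Set $\varepsilon=\eta\delta^3/8$. Suppose that some loss with Bayes risk within $\varepsilon$ of $\underline\ell$ embeds in $\mathbb{R}^{n-2}$, and apply Lemma 4. For an open line $\lambda$ in direction $t$, let $X_\lambda$ be the gradient of $A_{w^\lambda,y_t}$. For a labeled site $z$, put
$$v_z=\delta^{-3}\big(u_{\operatorname{spike}(z)}-u_{\operatorname{base}(z)}\big).$$

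Let $z\in\lambda$. At $p=w^\lambda$, the right side of (1) is $2\varepsilon$ for the base and at most $\frac74\eta\delta^3+2\varepsilon$ for the spike. Subtracting the two instances of (1) gives
$$\big|\langle X_\lambda,v_z\rangle-w^\lambda_{y_t}\beta^z_{y_t}\big|\le2\eta.$$
Hence $\langle X_\lambda,v_z\rangle$ is within $3\eta$ of $w^\lambda_{y_t}b^z_{y_t}$. By (2), it has sign $\sigma^z_t$.

The vectors $X_\lambda$ thus realize every label, contradicting Lemma 10. The matching upper bound is in Theorem 3. ■

### 4.4. Constructing a surrogate

Write $p_H$ for the restriction of $p$ to $H$, without normalization. Define
$$\mathcal R(a)=\bigcup_{p\in\Delta_{\mathcal Y}:\ p_H=a}\gamma(p),\qquad V(a)=\operatorname{span}\big(\{\mathbf 1\}\cup\{\ell(r):r\in\mathcal R(a)\}\big).$$

**Lemma 12** *For sufficiently small $\delta$, every space $V(a)$ has dimension at most $9$.*

**Proof** Fix $a$, and measure all expected losses relative to $\min_z\langle a,h_z\rangle$. The base at $z$ then has a value $g_z\ge0$ that depends only on $a$. Every optimal report has value at most $0$.

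*At most one spike lies in $\mathcal R(a)$.* Suppose the spike at $z$ is optimal for some $p$ with $p_H=a$. Since $\|\beta^z\|_\infty\le2$, its value is at least $-2\delta^3$, and $g_z\le2\delta^3$. Comparing it with its own base gives $\langle p,\beta^z\rangle\le0$.

Suppose another site $z'$ has $g_{z'}\le2\delta^3$. If $z$ and $z'$ share no open line, their plain guard has value at most $2\delta^3-\delta$. If they share an open line $\lambda$, then (2) gives
$$\frac\eta4<\langle w^\lambda-p,\beta^z\rangle=\langle w^\lambda-p,b^z\rangle\le\|w^\lambda-p\|_1\le14\max_{y\in S_\lambda}|p_y-w^\lambda_y|.$$
One of their line guards therefore has value at most $2\delta^3-\delta^2\eta/56$. For small $\delta$, either guard beats the spike, a contradiction. Thus $z$ is the only site with $g_z\le2\delta^3$, and it is determined by $a$.

*All line guards in $\mathcal R(a)$ belong to one line.* Suppose a line guard for $z,z'\in\lambda$ is optimal. Its value is at least $-\delta^2$, and $g_z,g_{z'}\le2\delta^2$.

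A site $z''\notin\lambda$ differs from at least one of $z,z'$ in two or more coordinates, so that pair has a plain guard. If $g_{z''}\le2\delta^2$, this guard has value at most $2\delta^2-\delta<-\delta^2$, a contradiction. Hence the set of sites with value at most $2\delta^2$ lies in $\lambda$. This set depends only on $a$ and has at least two elements, so it determines $\lambda$.

It follows that $V(a)$ lies in the span of $\mathbf 1$, the five basis vectors for $H$, at most two further basis vectors, and at most one $\beta^z$. ■

The next lemma applies to any loss and any subset $H$ of its outcomes.

**Lemma 13** *Suppose $\dim V(a)\le\rho+1$ for all $a$. Then there is a discrete loss $M$ with $\operatorname{edim}(\ell\oplus\Lambda M)\le|H|+\rho$ for all sufficiently large $\Lambda$.*

**Proof** Let $\mathcal A=\{p_H:p\in\Delta_{\mathcal Y}\}$. Each set $\{p_H:p\in\gamma_r\}$ is compact. Every $a\in\mathcal A$ therefore has a neighborhood on which $\mathcal R(\cdot)\subseteq\mathcal R(a)$. By the Lebesgue number lemma, there is $\zeta>0$ such that every closed Euclidean ball of radius $3\zeta$ in $\mathcal A$ lies in one of these neighborhoods.

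Let the reports of $M$ form a finite $\zeta$-net of $\mathcal A$, with $M(c)_y=\|c-(\mathbf e_y)_H\|^2$. Then $\langle p,M(c)\rangle$ equals $\|c-p_H\|^2$ plus a term independent of $c$. Put $\tilde\ell=\ell\oplus\Lambda M$. Call $(r,c)$ *admissible* if $r\in\mathcal R(a)$ for some $a$ with $\|a-c\|\le\zeta$. Every pair that is optimal for some $p$ is admissible.

There are only finitely many distinct spaces $V=V(a)$. A generic linear map $\Pi:\mathbb{R}^n\to\mathbb{R}^\rho$ with $\Pi\mathbf 1=0$ is therefore injective on every $V/\mathbb{R}\mathbf 1$. For each $V$, fix a linear map $J_V:\mathbb{R}^\rho\to\mathbb{R}^n$ such that $J_V\Pi x-x\in\mathbb{R}\mathbf 1$ for all $x\in V$.

Place each admissible pair at $\varphi(r,c)=(\Pi\ell(r),c)$, and let $K$ be the convex hull of these points. On $K$, let $L(\cdot)_y$ be the lower convex envelope of the values $\tilde\ell(r,c)_y$. Evaluating at an optimal pair gives $\min_K\langle p,L\rangle\le\underline{\tilde\ell}(p)$.

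For the reverse inequality, fix $p$. Choose $V$ containing $V(a)$ for all $a$ within $3\zeta$ of $p_H$. Let $Cx=x-\langle p,x\rangle\mathbf 1$, and define
$$X(v,c)=CJ_Vv+\L\,CM(c).$$
Here $\L$ denotes $\Lambda$. The map $X$ is affine, because $C$ removes the term $\|c\|^2\mathbf 1$. It also satisfies $\langle p,X\rangle=0$. For every admissible pair,
$$\tilde\ell(r,c)-X(\varphi(r,c))=\ell(r)-CJ_V\Pi\ell(r)+\Lambda\langle p,M(c)\rangle\mathbf 1. \tag{3}$$

We claim that (3) is coordinatewise at least $\underline{\tilde\ell}(p)\mathbf 1$.

- If $\|c-p_H\|\le2\zeta$, then $\ell(r)\in V$. In this case (3) equals $\langle p,\tilde\ell(r,c)\rangle\mathbf 1$.
- Otherwise, $\langle p,M(c)\rangle\ge\underline M(p)+3\zeta^2$. The other terms of (3), and $\underline\ell(p)$, are bounded independently of $p$ and $\Lambda$. The claim follows for large $\Lambda$, uniformly in $p$.

By the definition of the envelope, $L\ge X+\underline{\tilde\ell}(p)\mathbf 1$ on $K$. Hence $\langle p,L\rangle\ge\underline{\tilde\ell}(p)$ there.

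Finally, extend each $L(\cdot)_y$ to the whole space as a maximum of finitely many affine functions. Add a large multiple of the $\ell_1$-distance to $K$. The result is polyhedral, and moving to a nearest point of $K$ increases no coordinate. Its Bayes risk is thus $\underline{\tilde\ell}$, so it embeds $\tilde\ell$ by Theorem 3. ■

**Proof of Theorem 6, part 2** Apply Lemmas 12 and 13 with $|H|=5$ and $\rho=8$. The resulting polyhedral surrogate is calibrated for $\ell\oplus\Lambda M$, and hence for $\ell$. ■

## 5. Consequences

### 5.1. Level sets do not determine embedding dimension

Whether a loss embeds in the real line depends only on the property it elicits (Finocchiaro et al., 2020, Theorem 8). No such characterization is possible in dimension $d\ge13$.

**Corollary 14** *For every $n\ge6$, there are two losses on $n$ outcomes that elicit the same property and have embedding dimensions at most $13$ and exactly $n-1$. For both, the quadratic feasibility program of Finocchiaro et al. (2020) is feasible with $d=13$ on every level set.*

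**Proof** Take $\ell$ and $M$ from Theorem 6. The property elicited by $\ell\oplus\Lambda M$ is the same for all $\Lambda>0$. Its embedding dimension is $n-1$ for small $\Lambda$ and at most $13$ for large $\Lambda$.

The program depends only on a level set and on $d$. It is feasible on all level sets of a loss that embeds in $\mathbb{R}^d$ (Finocchiaro et al., 2020, Corollary 19). ■

### 5.2. The possible pairs of dimensions

**Corollary 15** *For all integers $13\le c\le d\le n-1$, some loss on $n$ outcomes has convex calibration dimension $c$ and embedding dimension $d$.*

**Proof** Adding outcomes with identically zero loss changes neither dimension. We may thus assume $n=d+1$ and take $\ell$ from Theorem 6.

For each pair $y\ne y'$, consider the two-report loss with loss vectors $\kappa\mathbf e_y$ and $\kappa\mathbf e_{y'}$. It embeds in the real line, and its optimal report compares $p_y$ with $p_{y'}$. Add these losses to $\ell$ one at a time, using $\oplus$. For small $\kappa>0$, every partial sum has embedding dimension $d$.

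The convex calibration dimension starts at most $13$ and increases by at most one per step. An optimal report of the final sum gives a tournament consistent with the order of the $p_y$. Any vertex from which all others are reachable is a mode. The final sum therefore has convex calibration dimension $d$, by Theorem 3. So some partial sum has convex calibration dimension $c$. ■

## 6. Discussion

A polyhedral surrogate can be calibrated for a loss by embedding a finer task. In Theorem 6, that task also asks for a rounded estimate of five probabilities, and this addition lowers the embedding dimension from $n-1$ to at most $13$.

Conjecture 23 of Finocchiaro et al. (2020) parenthetically identifies embeddability with the existence of a calibrated polyhedral surrogate. Theorem 6 separates these two notions. We have not addressed whether calibrated polyhedral surrogates always attain the convex calibration dimension.

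Our examples are worst-case constructions, and both rely on very small differences between loss values. They do not rule out low-dimensional approximate embeddings at a fixed accuracy. The construction for Theorem 6 is also probabilistic and lists at least exponentially many reports.

**Future Work.** Let $c^*$ be the least constant such that, for every $n$, some loss has $\operatorname{ccdim}\le c^*$ and $\operatorname{edim}=n-1$. Theorems 3 and 6 give $2\le c^*\le13$, and its value remains open. We also do not know whether Theorem 6 holds with polynomially many reports, or whether the surrogate in Theorem 5 can be taken polyhedral for a suitable loss.

## Appendix A. Two-dimensional omitted proofs

We prove Theorem 5. Notation here is independent of § 4.

### A.1. Constructing the loss

Let $k=\lfloor n/3\rfloor$. We use outcomes $(i,j)\in[k]\times\{0,1,2\}$ and give any remaining outcomes zero loss.

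Put $m=4k^2(k+1)+1$, $Z=[m]^2$, and $\pi_i(u)=u_2-iu_1$. *Family $i$* consists of the lines $\{\pi_i=c\}$ that meet $Z$. There are $N\le k(k+1)m$ lines in all.

On each line, choose points with first coordinates $x_t\in(t,t+1)$, for $t\in[m-1]$. Let $\Omega$ be a convex quadrilateral whose interior contains the part of every line with $0\le u_1\le m+1$. Make these choices generically. Then each $\pi_i$ takes distinct non-integer values on the corners of $\Omega$ and on the points chosen for the other families.

For small $\epsilon>0$, the *tube* of the line $\{\pi_i=c\}$ is the convex polygon with vertices
$$u_1=x,\qquad \pi_i(u)=c\pm\epsilon\sqrt{1+x},\qquad x\in\{0,\,x_1,\,x_1+\epsilon,\,\dots,\,x_{m-1},\,x_{m-1}+\epsilon,\,m+1\}.$$
Vertical chords cut it alternately into $m$ *rooms* and $m-1$ *gates*, where the gates have width $\epsilon$. Cut each gate along a diagonal into two *gate triangles*. The two sides of a gate on the boundary of its tube are *seams*.

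For small $\epsilon$, each gate is disjoint from all other tubes. Each vertex of a tube belongs to exactly one of its rooms. Distinct points of $Z$ on the line lie in distinct rooms.

**Lemma 16** *For small $\epsilon$ and each $i$, there is a piecewise linear convex function $G_i$ on $\Omega$ whose cells (maximal domains of linearity) are the tubes of family $i$ together with triangles. These triangles include all gate triangles of the other families.*

**Proof** Call the tubes of family $i$, the gates of other families, and the corners of $\Omega$ *objects*. As $\epsilon\to0$, the values of $\pi_i$ on an object $O$ converge to a number $c_O$, and these numbers are distinct. For small $\epsilon$, the affine function $T_O=2c_O\pi_i-c_O^2$ therefore strictly exceeds every other $T_{O'}$ on $O$.

Give the vertices of each object heights close to $T_O$. On a tube, take them from an affine function. On a gate, make a strictly convex fold along the diagonal. Let $G_i$ be the lower convex envelope of these heights. The plane over each of these tubes or gate triangles passes strictly below all other lifted vertices, so each is a cell.

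These conditions are open, so we may choose the affine functions and the other heights generically. Any other cell contains at most two vertices of each tube. The heights of its vertices are thus independent parameters, and genericity makes it a triangle. ■

Let $\mathcal S_i$ be the subdivision of $\Omega$ into these cells, with its tubes cut into rooms and gate triangles. Every gate triangle is a cell of every $\mathcal S_i$. Triangulate the common refinement of the $\mathcal S_i$ without new vertices.

For each seam in turn, subdivide the adjacent triangle outside the tube at an interior point on the extended median of the adjacent gate triangle. In the resulting triangulation $\mathcal T$, the midpoint of each seam is collinear with the centroids of its two triangles. The number of vertices of $\mathcal T$ is polynomial in $k$.

Let $\sigma_\lambda$ be the gradient of $G_i$ on a tube $\lambda$ of family $i$. Choose a triangle with vertices $a_0,a_1,a_2$ containing every $\sigma_\lambda$ in its interior. Set
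$$M^0(u)_{(i,j)}=G_i(u)-\langle a_j,u\rangle.$$

Give each room $Q$ a small vector $\xi_Q\in\mathbb{R}^2$. Define $M(\cdot)_{(i,j)}$ to be affine on each cell of $\mathcal S_i$, with the following values at vertices. At a vertex of a room $Q$ of a tube $\lambda$ in family $i$, it equals
$$M^0(\cdot)_{(i,j)}+\langle\sigma_\lambda-a_j,\xi_Q\rangle.$$
At all other vertices of $\mathcal S_i$, it equals $M^0(\cdot)_{(i,j)}$. The loss $\ell$ is the restriction of $M$ to the vertices of $\mathcal T$.

### A.2. The lower bound

**Lemma 17** *For almost every sufficiently small $\xi$, we have $\operatorname{edim}(\ell)\ge2k$.*

**Proof** For a tube $\lambda$ of family $i$, let $p^\lambda$ put the barycentric coordinates of $\sigma_\lambda$ on the outcomes $(i,j)$. The function $\langle p^\lambda,M\rangle$ is constant on $\lambda$. It is strictly larger at all other vertices of $\mathcal S_i$ when $\xi=0$, and hence also for small $\xi$.

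Each $M(z)$ with $z\in Z$ is a convex combination of loss vectors, so we may add it as a redundant report. It is optimal for $p^\lambda$ whenever $z\in\lambda$.

Suppose $\ell$ embeds in $\mathbb{R}^{2k-1}$. Lemma 4 with $\varepsilon=0$ gives points $u_z$ and affine functions $A_{\lambda,j}$ such that
$$M(z)_{(i,j)}=A_{\lambda,j}(u_z)\qquad(z\in Z,\ i\in[k],\ j\in\{1,2\}),$$
where $\lambda$ is the tube of family $i$ containing $z$.

The vectors $\sigma_\lambda-a_1$ and $\sigma_\lambda-a_2$ are independent, and distinct pairs $(z,i)$ have distinct rooms. As $\xi$ varies, the array of left sides is thus an affine surjection onto $\mathbb{R}^{2km^2}$. The array of right sides is a polynomial function of
$$(2k-1)m^2+4kN<2km^2$$
parameters. Its image has measure zero. ■

### A.3. The surrogate

For a vertex $r$ of $\mathcal T$, let $D_r$ be the closed set of points of $\Omega$ at which $r$ has a largest barycentric coordinate. Two such sets meet only for an edge $e=rr'$. Their intersection $S_e$ consists of the segments from the midpoint of $e$ to the centroids of the adjacent triangles.

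Write $\Delta_e=\ell(r')-\ell(r)$. This vector is nonzero for small $\xi$, because the $a_j$ affinely span the plane.

**Lemma 18** *For small $\xi$, there is a convex Lipschitz map $L:\mathbb{R}^2\to\mathbb{R}^n$ with the following property. At each $u\in S_e$, it has two-sided derivative $\Delta_e$ along some vector $v$. These vectors tend uniformly to $r'-r$ as $\xi\to0$, and they equal $r'-r$ for boundary edges of $\Omega$.*

**Proof** For a gate triangle $F$, let $B_F$ be the linear part of the affine map that shifts each vertex by the vector $\xi_Q$ of its room. For all other triangles of $\mathcal T$, put $B_F=I$. Define $g_{F,y}=B_F^{-\top}\nabla M_y|_F$. For every side $e=rr'$ of $F$,
$$\langle g_{F,y},B_F(r'-r)\rangle=(\Delta_e)_y. \tag{4}$$

Fix $y=(i,j)$. Throughout a tube $\lambda$ of family $i$, we have $g_{F,y}=\sigma_\lambda-a_j$. Every other cell of $G_i$ either is a gate triangle or contains none. Hence $g_{F,y}$ depends only on the cell of $G_i$ containing $F$.

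Let $A_F$ be the affine function with this gradient that agrees with $M^0_y$ at the centroid of that cell. Put $P=\max_FA_F$. When $\xi=0$, each $A_F$ attains this maximum within $\Omega$ exactly on its cell. For small $\xi$, only the functions of the triangles adjacent to $e$ can therefore attain it near $S_e$.

Unless $e$ is a seam, the adjacent triangles have the same vector $B_F(r'-r)$. By (4), $P$ then has the required derivative on $S_e$.

Now let $e$ be a seam, with triangles $F,F'$. Parametrize the straight line containing $S_e$ affinely as $u(s)$, with $u(0)$ the midpoint of $e$ and $s$ increasing into $F'$. On this line,
$$A_{F'}-A_F=\kappa_y(s-s_y).$$
The cells of $G_i$ containing $F$ and $F'$ meet exactly in $e$. So $\kappa_y$ has a positive limit and $s_y\to0$ as $\xi\to0$.

Fix a small $h>0$, and take $\xi$ small enough that $|s_y|\le h/4$ for all $y$. Let $v(s)$ equal $v_F=B_F(r'-r)$ for $s\le-h/2$ and $v_{F'}=B_{F'}(r'-r)$ for $s\ge h/2$, interpolating linearly in between. This function does not depend on $y$.

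For $\tau\in[0,1]$, put $s(\tau)=s_y+(2\tau-1)h$. Let $A^\tau$ be the affine function that equals
$$(1-\tau)A_F+\tau A_{F'}+\tau(1-\tau)h\kappa_y$$
on the line and has derivative $(\Delta_e)_y$ along $v=v(s(\tau))$. Then $A^0=A_F$ and $A^1=A_{F'}$.

By (4), the derivative of $A^\tau-(1-\tau)A_F-\tau A_{F'}$ along $v$ is
$$(1-\tau)\langle g_{F,y},v_F-v\rangle+\tau\langle g_{F',y},v_{F'}-v\rangle.$$
The first term vanishes for $\tau\le1/8$, and the second for $\tau\ge7/8$. Consequently, on $\Omega$,
$$|A^\tau-(1-\tau)A_F-\tau A_{F'}|\le\tau(1-\tau)\,O(h+\|\xi\|).$$

All other arcs $S_{e'}$ are disjoint from $e$. By compactness, on these arcs
$$P-(1-\tau)A_F-\tau A_{F'}\ge c\min(\tau,1-\tau),$$
with $c>0$ independent of small $\xi$. Taking $h$ and then $\xi$ small gives $A^\tau<P$ on all other arcs for $0<\tau<1$.

Let $L(\cdot)_y$ be the maximum of $P$ and the functions $A^\tau$ for all seams. This is a maximum over a compact family of affine functions. Its directional derivatives are therefore determined by the functions attaining the maximum (Danskin's theorem). On the arcs of non-seams, those functions are unchanged.

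At a point $u(s)$ on the arc of a seam, the only maximizing function is $A^\tau$, where $\tau$ is $\frac12+\frac{s-s_y}{2h}$ clipped to $[0,1]$. In every case $v(s(\tau))=v(s)$. Hence $L$ has derivative $\Delta_e$ along $v(s)$. ■

**Proof of Theorem 5** Take $\xi$ as in Lemma 17 and $L$ from Lemma 18. Fix $p$, and let $U$ be the set of minimizers of $\langle p,L\rangle$ on $\Omega$. We claim that $r\in\gamma(p)$ whenever $D_r$ meets $U$.

If $u\in U\cap S_e$, then both directions $\pm v$ are feasible at $u$. It follows that $\langle p,\Delta_e\rangle=0$. Since $U$ is connected, all reports whose regions meet $U$ have the same expected loss. It remains to show that one of them is optimal. This assertion is preserved under limits in $p$, so we may assume $\langle p,\Delta_e\rangle\ne0$ for all $e$.

Take $r\in\gamma(p)$, and let $u$ minimize $\langle p,L\rangle$ on $D_r$. Suppose $u\in S_e$ for an edge $e=rr'$. In each triangle containing $u$, motion along $r-r'$ strictly increases the barycentric coordinate of $r$ relative to both others. For small $\xi$, the same holds along $-v$. A short step along $-v$ thus stays in $D_r$. It decreases $\langle p,L\rangle$, because $\langle p,\Delta_e\rangle>0$. This is a contradiction.

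So $u$ lies in no other region and is a local minimizer on $\Omega$. Convexity gives $u\in U$, proving the claim.

Add to each coordinate of $L$ a large multiple of the distance to $\Omega$, so that projection onto $\Omega$ increases no coordinate. Link $u$ to any $r$ whose region contains the projection of $u$. The regions of the non-optimal reports form a compact set disjoint from $U$, which gives calibration.

Thus $\operatorname{ccdim}(\ell)\le2$. Since $\operatorname{edim}(\ell)\ge2k\ge2$, Theorem 3 gives $\operatorname{ccdim}(\ell)=2$. ■
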